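# An Exact Ramp Test for Robust Multi-stage Operation of Generator-Storage Fleets on a Single Bus with One Stationary Source of Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—A system operator must decide in advance whether its generators and storage units can balance every net-demand trajectory in an uncertainty set, using only past observations and no curtailment. We solve this problem exactly for any number of heterogeneous ramp-limited generators and lossless storage units. The setting is a single bus, an arbitrarily long horizon, and one source of uncertainty with constant bounds and a bounded rate of change. We prove that a single scenario decides reliability: the fleet is reliable if and only if its storage can cover the shortfall left by its generators during one full-speed ramp across the uncertainty band. This gives the minimum storage in closed form, together with an explicit nonlinear dispatch policy that attains it. Nonlinearity is essential. For every $m\ge2$ we give a two-generator system that needs one unit of storage, whereas fixed-fraction demand splitting needs at least $(m+1)/2$ units and every affine policy, even with full memory, needs at least $m$. With several independent sources, the test remains exact under a single-peak condition and is always accurate up to doubling the fleet.**

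## I. Introduction

Generators and energy storage have opposite weaknesses. A generator can hold its output indefinitely but changes it slowly. A storage unit responds at once but soon runs empty or full. An Independent System Operator (ISO) facing uncertain renewable supply must combine many units of both kinds. At the reliability assessment commitment (RAC) stage, it must verify that the committed units suffice. In real time, it must dispatch them before the future is known. The direct way to do both is backward induction, whose state dimension grows with the number of units.

Most tractable approaches therefore restrict the policy. Affine policies are used for generators in [2] and for storage in [3], and [4] pairs fast generators with slow ones. Li et al. [5] bound the cost of causal procurement through proportional and affine policies. They determine it exactly for identical resources, static resources, and a class of battery fleets. The closest work, and our starting point, is that of Zou, Lin, Aliprantis and Chen [1]. For one generator and one storage unit, they find a sufficient storage size that is also necessary under constant uncertainty bounds and a long horizon. For larger fleets they divide the demand in fixed fractions among "virtual generator-storage pairs" (VGSPs), which gives only a sufficient condition.

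Another line of work describes a fleet by a curve indexed by duration. Such majorization conditions are exact for storage that only discharges [6] and for rate-constrained energy services [7]. Ramp capability curves appear in [8] and [9], and a worst-case fluctuation is used to size storage in [10]. As [9] points out, however, passing a comparison of ramp curves does not by itself guarantee a feasible trajectory. An uncertain demand can reverse at any moment, and a state that is well prepared for a rise may be badly prepared for a fall. This leaves a basic question: exactly which fleets of generators and storage units are reliable under causal dispatch?

We answer this question for a single bus with lossless storage and one stationary source of uncertainty, over arbitrarily long horizons. After giving the model in Section II, we show in Section III that the inequalities obtained from one ramp scenario are necessary and sufficient (Theorem 6). The key step is a causal *exchange* (Lemma 7), in which one slice of storage lets two generators imitate two others whose ramp durations are closer together. A chain of exchanges converts the demand into outputs that the actual generators can produce, and uses no more storage than the ramp scenario itself. We then show that VGSP splitting and affine policies can overstate the required storage by an unbounded factor (Theorem 10). We also extend the exact result to a single lossy storage unit (Theorem 11). Section IV treats several sources and a class of congested radial networks. Time-varying bounds and meshed networks, for which [1] gives sufficient conditions, are outside our exact results.

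## II. System Model

We use the discrete-time model of [1] with constant uncertainty bounds. There are no transmission limits until Section IV-B. We write $a^+=\max\{a,0\}$, $a^-=\max\{-a,0\}$ and $[a]_p^q=\min\{q,\max\{p,a\}\}$.

### A. Demand Side

Each source $b$ produces a net-demand sequence that satisfies

$$D_b^{\min}\le D_b(t)\le D_b^{\max},\qquad |D_b(t+1)-D_b(t)|\le\Delta_b. \tag{1}$$

Any combination of such sequences may occur. Let $G_b=D_b^{\max}-D_b^{\min}$. The sums over all sources are denoted by $D(t)$, $D^{\min}$, $D^{\max}$ and $G$.

### B. Supply Side

*1) Generators:* Generator $g$ has range $C_g=P_g^{\max}-P_g^{\min}$ and obeys

$$P_g^{\min}\le P_g(t)\le P_g^{\max},\qquad |P_g(t+1)-P_g(t)|\le R_g. \tag{2}$$

We assume that

$$\sum_g P_g^{\min}\le D^{\min},\qquad D^{\max}\le\sum_g P_g^{\max}. \tag{3}$$

With lossless storage, (3) is necessary for long horizons, since otherwise a constant demand would overfill or exhaust the storage.

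*2) Storage units:* Unit $s$ has level $Q_s(t)$ and output $\Phi_s(t)$, with

$$0\le Q_s(t)\le Q_s^{\max},\qquad \Phi_s(t)=Q_s(t-1)-Q_s(t),\qquad |\Phi_s(t)|\le\overline\Phi_s. \tag{4}$$

Losses are added in Section III-D. All of $G_b,\Delta_b,C_g,R_g,Q_s^{\max},\overline\Phi_s$ are positive reals. Let $Q^{\rm tot}=\sum_sQ_s^{\max}$.

### C. Objective of Online Multi-stage Decisions

In every slot $t\ge1$ we require

$$\sum_gP_g(t)+\sum_s\Phi_s(t)=D(t). \tag{5}$$

**Definition 1** (Reliability). A policy is *causal* if the initial storage levels are fixed in advance and its decisions in slot $t$ depend only on the net-demands in slots $1,\dots,t$. It is *robust for horizon $T$* if it satisfies (2), (4) and (5) through slot $T$ for all net-demands obeying (1). A fleet is *reliable* if some causal policy is robust for $T=\infty$.

As in [1], the first outputs $P_g(1)$ are chosen by the policy and are not subject to a ramp constraint.

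## III. Single Bus with an Arbitrary Fleet

Our conditions involve three curves:

$$r(\tau)=\sum_b\min\{G_b,\Delta_b\tau\},\quad f(\tau)=\sum_g\min\{C_g,R_g\tau\},\quad \sigma(\tau)=\sum_s\min\{Q_s^{\max},\overline\Phi_s\tau\}. \tag{6}$$

Within $\tau$ slots, demand can rise by $r(\tau)$, generation can rise by at most $f(\tau)$, and storage can deliver at most $\sigma(\tau)$ units of energy. We call $d=r-f$ the *deficit*. Unless stated otherwise, $\tau$ is an integer, and an interval $I$ is a set of $|I|$ consecutive positive integers.

### A. Necessary Conditions

**Definition 2** (Ramp Test). A fleet *passes the ramp test* if

$$\sum_{\tau\in I}d(\tau)\le\sigma(|I|)\quad\text{for every finite interval } I. \tag{7}$$

By (3), $d(\tau)\le0$ for $\tau\ge N:=\lceil\max_gC_g/R_g\rceil$. Hence only intervals within $[1,N]$ need to be checked.

**Lemma 3.** *If $I=[m,n]$ violates (7) by $\epsilon>0$, then no causal policy is robust for a horizon $T>n+|I|Q^{\rm tot}/\epsilon$.*

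*Proof.* We use the wait-then-ramp scenario of [1, Lemma 4]. Suppose that a robust policy exists, and let $T_0=T-n$. Hold every source at its minimum. The storage absorbs at most $Q^{\rm tot}$ in total, so in some slot $t_0\le T_0$ total generation is at most $D^{\min}+Q^{\rm tot}/T_0$.

Now let every source rise at full speed after $t_0$. By causality, the decisions through $t_0$ are unchanged. In slot $t_0+\tau$ the storage must then supply at least $d(\tau)-Q^{\rm tot}/T_0$. Summing over $I$ gives $\epsilon\le|I|Q^{\rm tot}/T_0$, a contradiction. □

### B. Sufficient Conditions

The ramp test examines a demand that never turns around. We now show that it also protects against every pattern of reversals.

**Definition 4** (Single-peaked). A function $d$ is *single-peaked* if $\{\tau:d(\tau)\ge p\}$ is an interval or is empty for every $p>0$.

**Lemma 5.** *With one source, the deficit of every fleet is single-peaked. More generally, it is single-peaked if no ratio $C_g/R_g$ lies strictly between $\tau_-=\min_bG_b/\Delta_b$ and $\tau_+=\max_bG_b/\Delta_b$.*

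*Proof.* Regard $\tau$ as real. The function $d$ vanishes at $0$, is convex on $[0,\tau_-]$, is concave on $[\tau_-,\tau_+]$, and is nonincreasing afterwards. The set $\{d\ge p\}$ meets these ranges, if at all, in an interval ending at $\tau_-$, an interval, and an interval starting at $\tau_+$. Its three parts therefore form one interval. □

The following theorem is our main result.

**Theorem 6.** *Consider the single-bus system (1)–(5) with any number of generators and lossless storage units. Suppose that there is one source or, more generally, that the deficit is single-peaked. Then the following are equivalent.*

*(i) For every finite $T$, some causal policy is robust for horizon $T$.*

*(ii) The fleet passes the ramp test.*

*(iii) For every choice of the initial levels $Q_s(0)\in[0,Q_s^{\max}]$, some causal policy is robust for $T=\infty$.*

Statement (iii) is the counterpart, for a whole fleet, of the flat-top/flat-bottom property of [1].

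To build the policy, let $\mathcal X_n$ be the set of real sequences that stay in $[0,n]$ and change by at most $1$ per slot. These are the outputs of a generator with unit ramp limit and range $n$.

**Lemma 7** (Exchange). *Let $1\le m\le n$ be integers and $\ell=n-m+1$. Let $x\in\mathcal X_m$ and $y\in\mathcal X_n$. For any $e(0)\in[0,\ell]$ and any numbers $\eta(t)\in[0,1]$, define*

$$\begin{aligned}
z(t)&=[\,x(t)+e(t-1)-y(t)\,]_0^1,\\
\tilde y(t)&=y(t)+z(t),\qquad \tilde x(t)=[\,x(t)-z(t)\,]_0^{m-1},\\
u(t)&=x(t)-z(t)-\tilde x(t),\\
e(t)&=e(t-1)+u(t)^+-\eta(t)\,u(t)^- .
\end{aligned} \tag{8}$$

*Then $x+y=\tilde x+\tilde y+u$, where $\tilde x\in\mathcal X_{m-1}$ and $\tilde y\in\mathcal X_{n+1}$. Moreover, $|u(t)|\le1$ and $0\le e(t)\le\ell$ for all $t$.*

The proof is in Appendix A. Here $u$ is the output of a storage slice with power $1$ and capacity $\ell$, and $e$ is the energy missing from it. Without losses we take $\eta\equiv1$.

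Passing from $(m,n)$ to $(m-1,n+1)$ reverses a classical "Robin Hood" transfer [11]. Its effect on the ramp curve is

$$\min\{\tau,m\}+\min\{\tau,n\}-\min\{\tau,m-1\}-\min\{\tau,n+1\}=\mathbf 1\{m\le\tau\le n\}. \tag{9}$$

A monotone ramp thus leaves one unit of power uncovered for $\ell$ slots. Lemma 7 shows that the storage needed for this one ramp suffices for all inputs.

Next we apply exchanges to the deficit, one horizontal layer at a time. A *profile* is a concave, nondecreasing, eventually constant function on $\{0,1,\dots\}$ that vanishes at $0$. Both $r$ and $f$ are profiles.

**Proposition 8** (Peeling). *Let $h\le f$ be a profile with $h(\infty)\ge G$. Let $p_1<\dots<p_K$ be the positive values of $r-h$, and put $p_0=0$ and $\delta_k=p_k-p_{k-1}$. Let $\mathcal I_k$ be the set of maximal intervals of $\{r-h\ge p_k\}$. Then statement (iii) of Theorem 6 holds, for any number of sources, provided that*

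$$\sum_{k=1}^K\delta_k\sum_{I\in\mathcal I_k}\min\{|I|,\tau\}\le\sigma(\tau)\quad\text{for all }\tau\ge1. \tag{10}$$

*If $r-h$ is single-peaked, then (10) holds whenever $\sum_{\tau\in I}(r-h)(\tau)\le\sigma(|I|)$ for all intervals $I\subseteq\{r>h\}$.*

*Sketch of Proof.* Each function $r_k=\min\{r,h+p_k\}$ is concave, so it is the ramp curve of a fleet of virtual generators. By (9), one exchange for each $I\in\mathcal I_k$ converts fleet $r_k$ into fleet $r_{k-1}$. The chain starts at the demand, $r_K=r$, and ends at $r_0\le f$, which the physical generators can carry. Condition (10) lets the physical storage carry all the slices. The full proof is in Appendix B. □

*Proof of Theorem 6.* Lemma 3 gives (i)⇒(ii). Proposition 8 with $h=f$ gives (ii)⇒(iii). The implication (iii)⇒(i) is immediate. □

### C. Discussion & Comparison with Prior Work

When the deficit is single-peaked, the set $\{d>0\}$ is an interval. For a single storage unit, (7) therefore reduces to two inequalities.

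**Corollary 9** (Minimum Storage Size). *Under the assumptions of Theorem 6, a fleet with one storage unit is reliable if and only if*

$$Q^{\max}\ge\sum_{\tau\ge1}d(\tau)^+\qquad\text{and}\qquad\overline\Phi\ge\max_\tau d(\tau). \tag{11}$$

Consider one source and one generator with $R\le\Delta$, where $G/R$ and $G/\Delta$ are integers. The two bounds become $\frac{G^2}{2}\left(\frac1R-\frac1\Delta\right)$ and $G\frac{\Delta-R}{\Delta}$. These are the formulas of [1] for constant bounds.

Every unit contributes additively to (3) and (7). With one source, choosing a cheapest reliable fleet is therefore an integer linear program with $O(N^2)$ constraints, where $N$ is taken over all candidate generators. If units can be bought in any quantity, it is a linear program. This solves the long-horizon causal procurement problem of [5] for the present class of resources and demands.

The next theorem compares the optimum with two existing policy classes. A *fixed-fraction* policy, such as the VGSP construction of [1], divides the units into virtual pairs. Each pair serves a predetermined schedule plus a constant fraction of the demand, by any causal rule. An *affine* policy makes each $P_g(t)$ an affine function of $D(1),\dots,D(t)$, with coefficients that may depend on $t$.

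**Theorem 10.** *Let $m\ge2$ be an integer. Consider one source with bounds $[0,2m]$ and $\Delta=2$, and two generators with unit ramp limits and ranges $[0,m-1]$ and $[0,m+1]$. With lossless storage and $T=\infty$:*

*(a) the minimum of $Q^{\rm tot}$ over all causal policies is $1$;*

*(b) every robust fixed-fraction policy needs $Q^{\rm tot}\ge(m+1)/2$;*

*(c) every robust affine policy needs $Q^{\rm tot}\ge m$.*

The proof is in Appendix C. The optimal policy in this example is a single exchange. With $e=1-Q$, it sets

$$P_1(t)=[\,D(t)/2-e(t-1)\,]_0^{m-1},\qquad P_2(t)=D(t)/2+e(t-1).$$

It is observed in [1] that sending a fixed share of the current uncertainty to storage performs poorly. Part (c) shows that no amount of memory repairs affine policies in general.

### D. Accounting for Efficiency Loss

Now let unit $s$ have efficiencies $\theta_s^{\rm char},\theta_s^{\rm disc}\in(0,1]$, so that

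$$Q_s(t)=Q_s(t-1)-\Phi_s(t)^+/\theta_s^{\rm disc}+\theta_s^{\rm char}\,\Phi_s(t)^-.$$

The output $\Phi_s$ and its limit are measured at the grid. No unit charges and discharges in the same slot. In the definition of $\sigma$, replace $Q_s^{\max}$ by $\theta_s^{\rm disc}Q_s^{\max}$.

**Theorem 11.** *Suppose that the deficit is single-peaked. With this change to $\sigma$, (ii) implies (iii) in Theorem 6 for any number of lossy units. With one lossy unit, all three statements are equivalent.*

The proof is in Appendix D. With one storage unit and any number of generators, the minimum capacity is thus $\sum_\tau d(\tau)^+/\theta^{\rm disc}$, whatever the charging efficiency. For constant bounds, this confirms the energy requirement anticipated in [1, Sec. III-D].

## IV. Multiple Sources and Multiple Buses

In this section storage is again lossless.

### A. Arbitrary Sources on One Bus

The single-peak assumption cannot be dropped from Theorem 6.

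**Example 12.** Take sources with $(G_b,\Delta_b)=(3,3),(9,3)$ and generators with $(C_g,R_g)=(8,4),(4,1)$. All lower limits are zero. Then $d=(1,-1,1,0,\dots)$, so a unit with $Q^{\max}=\overline\Phi=1$ passes the test. However, reliability requires $Q^{\max}\ge2$.

To see this, wait as in Lemma 3 until total generation is at most $\epsilon$. Then move the sources to $(3,3)$ and next to $(3,6)$. Let $q_j$ be the energy missing from storage after step $j$, and let $Y$ be total generation in step 2. Then $q_1\ge1-\epsilon$ and $q_2-q_1=9-Y$.

If the sources next fall to $(0,3)$, generation is at least $Y-5$. Avoiding overflow requires $0\le q_2+8-Y=2q_2-q_1-1$, so $q_2\ge1-\epsilon/2$. If they instead rise to $(3,9)$, generation is at most $11+\epsilon$. Hence $Q^{\max}\ge q_2+1-\epsilon\ge2-3\epsilon/2$ for every $\epsilon>0$.

The test is nevertheless always accurate within a factor of two.

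**Theorem 13.** *On a single bus with any sources obeying (1), every reliable fleet passes the ramp test. Conversely, if a fleet satisfying (3) passes the test, then doubling every $R_g$, $Q_s^{\max}$, $\overline\Phi_s$ and $C_g$ (by raising $P_g^{\max}$) makes it reliable.*

The proof is in Appendix E.

### B. Radial Networks

Consider a tree network with one source at its root and no other load. The root may hold units of both kinds. Each branch leaving the root holds only generators or only storage. The total output behind line $l$ must lie in $[-\mathrm{TL}_l,\mathrm{TL}_l]$, where $\mathrm{TL}_l>0$.

We *derate* the units by processing the lines from the leaves to the root. The sums below run over the units behind $l$, with their current parameters.

*1) Generator line:* Let $[a,a']$ be the intersection of $[\sum P_g^{\min},\sum P_g^{\max}]$ with $[-\mathrm{TL}_l,\mathrm{TL}_l]$. If it is empty, no dispatch is feasible. Otherwise choose a real $\tau_l$ with $\sum\min\{C_g,R_g\tau_l\}=a'-a$. Shrink each range to a subinterval of length $\min\{C_g,R_g\tau_l\}$, with lower ends summing to $a$. A range of length zero is a constant injection.

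*2) Storage line:* If $\sum\overline\Phi_s>\mathrm{TL}_l$, replace each $\overline\Phi_s$ by $\min\{\overline\Phi_s,Q_s^{\max}/\tau_l\}$. Here the real number $\tau_l$ is chosen so that the new limits sum to $\mathrm{TL}_l$.

**Corollary 14.** *Such a network is reliable if and only if all the intersections above are non-empty and the derated fleet satisfies (3) and passes the ramp test.*

*Proof.* Every dispatch of the derated fleet respects the line limits, so Theorem 6 gives sufficiency.

For necessity, let $f_l$ or $\sigma_l$ be the curve (6) of the units behind $l$ just before $l$ is processed. Derating changes it to $\min\{a'-a,f_l(\tau)\}$ or $\min\{\mathrm{TL}_l\,\tau,\sigma_l(\tau)\}$, respectively. By induction from the leaves, every feasible dispatch of the original network keeps total generation within the derated total range. It also raises generation by at most the derated $f(\tau)$ in $\tau$ slots, and draws at most the derated $\sigma(\tau)$ from storage. The necessity of (3) and the proof of Lemma 3 use only these bounds and the value of $Q^{\rm tot}$. □

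## V. Conclusion

For a single bus with one stationary source and lossless storage, one ramp scenario determines whether an arbitrary fleet is reliable over long horizons. A chain of elementary exchanges attains this limit, and affine or fixed-fraction policies can miss it by an unbounded factor. We have not characterized reliability exactly for deficits with several peaks, for several lossy units, or for generators and storage that share a congested line. Example 12 shows that, in the first case, an exact condition must account for scenarios that branch.

## Appendix A: Proof of Lemma 7

The balance identity is immediate from (8). Fix $t$, and write $x,y,z,u$ for the values in slot $t$ and $e=e(t-1)$. Primes denote the same quantities one slot later, so $e'=e(t)$. Put $w=x-z$. Then

$$\tilde y=\operatorname{med}\{y,\;x+e,\;y+1\},\qquad w=\operatorname{med}\{x-1,\;y-e,\;x\},\qquad \tilde x=[w]_0^{m-1}.$$

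Clearly $\tilde x\in[0,m-1]$ and $\tilde y\in[0,n+1]$. Since $w\in[-1,m]$, we have $|u|\le1$. A median changes by at most $1$ if each of its arguments does. Assuming inductively that $e\in[0,\ell]$, it therefore suffices to prove three claims:

C1. $0\le e'\le\ell$;

C2. $|\tilde x'-\tilde x|\le1$;

C3. $|(x'+e')-(x+e)|\le1$.

*Case $u=0$.* Here $e'=e$, which gives C1 and C3. Each argument of the median defining $w$ changes by at most $1$, which gives C2.

*Case $u>0$.* Here $\tilde x=m-1$, $w=m-1+u$ and $e'=e+u$. Since $w>m-1\ge x-1$, we have $w=\min\{x,y-e\}$. Thus

$$x\ge m-1+u,\qquad y-e'\ge m-1.$$

The second inequality gives $e'\le n-m+1$, which proves C1. The two together give $w'\ge\min\{x',y'-e'\}\ge m-2$, which proves C2. Finally, $-1\le x'-x+u\le m-x+u\le1$, which proves C3.

*Case $u<0$.* Here $\tilde x=0$, $w=u$ and $e+u\le e'\le e$. Since $w<0\le x$, we have $w=\max\{x-1,y-e\}$. Thus

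$$x\le1+u,\qquad y\le e+u\le e'.$$

The second inequality gives $e'\ge0$, which proves C1. The two together give $w'\le\max\{x'-1,y'-e'\}\le1$, which proves C2. Finally, $1\ge(x'-x)+(e'-e)\ge-x+u\ge-1$, which proves C3. □

## Appendix B: Proof of Proposition 8

We first need a rule for placing virtual units on physical ones. It is a weighted form of the Hardy–Littlewood–Pólya theorem (see [11]), and we include a proof for completeness.

**Lemma 15** (Hosting). *Consider finitely many items with sizes $a_i>0$ and rates $b_i>0$, where each $a_i/b_i$ is an integer. Consider finitely many hosts with limits $A_j,B_j>0$. Suppose that*

$$\sum_i\min\{a_i,b_i\tau\}\le\sum_j\min\{A_j,B_j\tau\} \tag{12}$$

*for all integers $\tau\ge1$. Then there are $\lambda_{ij}\ge0$ with $\sum_j\lambda_{ij}=1$, $\sum_i\lambda_{ij}a_i\le A_j$ and $\sum_i\lambda_{ij}b_i\le B_j$.*

*Proof.* Both sides of (12) vanish at $0$. The left side is affine between consecutive integers and the right side is concave, so (12) holds for all real $\tau\ge0$. Letting $\tau\to0$ and $\tau\to\infty$ gives $\sum b_i\le\sum B_j$ and $\sum a_i\le\sum A_j$.

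If no $\lambda$ exists, Farkas' lemma gives $\alpha_j,\beta_j\ge0$ with

$$\sum_i\min_j(\alpha_ja_i+\beta_jb_i)>\sum_j(\alpha_jA_j+\beta_jB_j).$$

The function $\psi(v)=\min_j(\alpha_jv+\beta_j)$ is nonnegative, nondecreasing, concave and piecewise linear on $v\ge0$. It is therefore a nonnegative combination of $1$, $v$ and finitely many functions $\min\{v,\tau\}$. Hence

$$\sum_ib_i\,\psi(a_i/b_i)\le\sum_jB_j\,\psi(A_j/B_j)\le\sum_j(\alpha_jA_j+\beta_jB_j),$$

a contradiction. □

Every profile $\varphi$ has a unique finite expansion

$$\varphi(\tau)=\sum_{n\ge1}\mu_n(\varphi)\min\{\tau,n\},\qquad \mu_n(\varphi)=2\varphi(n)-\varphi(n-1)-\varphi(n+1)\ge0.$$

A *$\varphi$-splitting* of a signal is a causal representation of it as $\sum_n\mu_n(\varphi)x_n$ with $x_n\in\mathcal X_n$. Consider any causal representation $\sum_i\omega_iv_i$ with $\omega_i\ge0$, $v_i\in\mathcal X_{n_i}$ and $\sum_i\omega_i\min\{\tau,n_i\}=\varphi(\tau)$. Since each $\mathcal X_n$ is convex, merging the terms with equal $n_i$ gives a $\varphi$-splitting. Terms in $\mathcal X_0=\{0\}$ are dropped.

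*1) Splitting the demand.* Fix a source and write $G_b/\Delta_b=n+\gamma$, with $n$ an integer and $0\le\gamma<1$. Let $v=(D_b-D_b^{\min})/\Delta_b$. Then

$$v(t)=\int_0^1\lfloor v(t)+\xi\rfloor\,d\xi.$$

For each $\xi$, the integrand changes by at most $1$ per slot. It lies in $\mathcal X_n$ if $\xi<1-\gamma$, and in $\mathcal X_{n+1}$ otherwise. Thus $v=(1-\gamma)v_1+\gamma v_2$, where $v_1\in\mathcal X_n$ and $v_2\in\mathcal X_{n+1}$ depend only on the current value of $v$. For integer $\tau$,

$$\Delta_b\big[(1-\gamma)\min\{\tau,n\}+\gamma\min\{\tau,n+1\}\big]=\min\{G_b,\Delta_b\tau\}.$$

Summing over the sources gives an $r$-splitting of $D-D^{\min}$.

*2) Assigning the storage slices.* The set $\{r>h\}$ is finite and excludes $0$. Treat each pair $(k,I)$ with $I\in\mathcal I_k$ as an item of size $\delta_k|I|$ and rate $\delta_k$. By (10) and Lemma 15, there are weights $\omega_{kIs}\ge0$ with

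$$\sum_s\omega_{kIs}=\delta_k,\qquad\sum_{k,I}\omega_{kIs}\le\overline\Phi_s,\qquad\sum_{k,I}\omega_{kIs}|I|\le Q_s^{\max}. \tag{13}$$

*3) Peeling.* Let $r_k=\min\{r,h+p_k\}$. Each $r_k$ is a profile with $r_k(\infty)=G$. Moreover, $r_K=r$, $r_0\le f$, and

$$r_k-r_{k-1}=\delta_k\sum_{I\in\mathcal I_k}\mathbf 1_I.$$

By (9), $\mu(r_k)$ is obtained from $\mu(r_{k-1})$ as follows. For each $[m,n]\in\mathcal I_k$, add $\delta_k$ at $m$ and at $n$, and subtract $\delta_k$ at $m-1$ (unless this is $0$) and at $n+1$. The additions occur inside $\{r-h\ge p_k\}$ and the subtractions outside it. Since $\mu(r_{k-1})\ge0$, the weights $\mu_m(r_k)$ and $\mu_n(r_k)$ are at least $\delta_k$. If $m=n$, this weight is at least $2\delta_k$.

Given an $r_k$-splitting, we can therefore remove $\delta_k(x_m+x_n)$ from it for every $I=[m,n]\in\mathcal I_k$. For each storage unit $s$, run a separate copy of (8) on the inputs $(x_m,x_n)$, with $\eta\equiv1$ and initial state

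$$e_{kIs}(0)=\kappa_s|I|,\qquad\kappa_s=1-Q_s(0)/Q_s^{\max}.$$

By Lemma 7,

$$\delta_k(x_m+x_n)=\sum_s\omega_{kIs}\big(\tilde x_{kIs}+\tilde y_{kIs}+u_{kIs}\big).$$

Set the $u$ terms aside. By (9), what remains has an $r_{k-1}$-splitting. Repeating this for $k=K,\dots,1$ gives

$$D-D^{\min}=\sum_n\mu_n(r_0)\,x_n+\sum_s\Phi_s,\qquad\Phi_s:=\sum_{k,I}\omega_{kIs}u_{kIs}, \tag{14}$$

with $x_n\in\mathcal X_n$. Each exchange uses only its current inputs and its previous state, so all these signals are causal.

*4) Storage constraints.* By (13), $|\Phi_s(t)|\le\overline\Phi_s$. Also

$$Q_s(t)=Q_s(0)-\sum_{k,I}\omega_{kIs}\big(e_{kIs}(t)-\kappa_s|I|\big). \tag{15}$$

Since $0\le e_{kIs}(t)\le|I|$, the sum lies in $[-\kappa_sQ_s^{\max},(1-\kappa_s)Q_s^{\max}]$ by (13). Hence $0\le Q_s(t)\le Q_s^{\max}$.

*5) Generator constraints.* Write $\mu_n=\mu_n(r_0)$. Since $r_0\le f$, Lemma 15 applies to the items $(n\mu_n,\mu_n)$ with $\mu_n>0$ and the hosts $(C_g,R_g)$. Let $\lambda_{ng}$ be the resulting fractions, and put $c_g=\sum_n\lambda_{ng}n\mu_n\le C_g$. Then $\sum_gc_g=r_0(\infty)=G$.

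By (3), we can choose $L_g\in[P_g^{\min},P_g^{\max}-c_g]$ with $\sum_gL_g=D^{\min}$. Set

$$P_g(t)=L_g+\sum_n\lambda_{ng}\mu_nx_n(t).$$

This output stays in $[L_g,L_g+c_g]$ and changes by at most $\sum_n\lambda_{ng}\mu_n\le R_g$ per slot. Balance follows from (14). This proves (iii).

*6) The single-peaked case.* If $K=0$, (10) is trivial. Otherwise each $\mathcal I_k$ consists of one interval $I_k$, and $I_1\supseteq\dots\supseteq I_K$. For $\tau\le|I_1|$, choose an interval $J\subseteq I_1$ of length $\tau$ that contains, or is contained in, each $I_k$. The left side of (10) then equals

$$\sum_k\delta_k|J\cap I_k|=\sum_{j\in J}(r-h)(j)\le\sigma(\tau).$$

For $\tau\ge|I_1|$ the left side is constant, while $\sigma$ is nondecreasing. □

## Appendix C: Proof of Theorem 10

*Part (a).* By (9), $d(\tau)=\mathbf 1\{\tau=m\}$. The ramp test requires $Q^{\rm tot}\ge1$, and one unit with $Q^{\max}=\overline\Phi=1$ passes it. Apply Theorem 6.

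*Part (b).* Group the virtual pairs by physical generator. Generator $g$ and its share of the storage then serve $o_g(t)+\gamma_gD(t)$, where $o_g$ is predetermined and $\gamma_1+\gamma_2=1$.

For its generator output and storage levels, take half the difference between the responses to $D$ and to $2m-D$, and add the midpoints of their ranges. By convexity and symmetry of the constraints, this is a robust causal policy for the demand $C_g/2+\gamma_g(D-m)$.

The necessity of (3) gives $2m|\gamma_g|\le C_g$. Since $C_1+C_2=2m$, we get $\gamma_2=(m+1)/(2m)$. The second subsystem thus faces a source with $G=m+1$ and $\Delta=(m+1)/m$. Its deficit is $\tau/m$ for $1\le\tau\le m$. By Lemma 3, it needs storage of at least $\sum_{\tau=1}^m\tau/m=(m+1)/2$.

*Part (c).* Let $x=D/2$, and write the policy as $P_g(t)=o_g(t)+\sum_{k\ge0}a_g(t,k)x(t-k)$, with $a_g(t,k)=0$ for $k\ge t$. Let $\mathcal Y$ be the set of sequences $y:\mathbb Z\to[-m,m]$ that change by at most $2$ per slot. For $y\in\mathcal Y$, both $(m+y)/2$ and $(m-y)/2$ are admissible values of $x$, and their difference is $y$.

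Comparing these two responses for a unit pulse $y$ shows that $|a_g(t,k)|\le C_g$. By a diagonal argument, along some subsequence the Cesàro averages of $a_g(t,k)$ over $t$ converge, for all $g$ and $k$, to limits $a_g(k)$. Put $a=a_1+a_2$.

Now take a finitely supported $y\in\mathcal Y$. Compare the two responses for each sufficiently late time shift of $y$, and average over the shifts. With $*$ denoting convolution, we obtain for all $t$

$$|(a_g*y)(t)|\le C_g,\qquad|(a_2*y)(t+1)-(a_2*y)(t)|\le2, \tag{16}$$

$$\Big|\sum_{t'\le t}(2y-a*y)(t')\Big|\le Q^{\rm tot}. \tag{17}$$

Every sequence bounded by $1$ lies in $\mathcal Y$, so (16) implies $\sum_k|a_g(k)|\le C_g$. By dominated convergence, (16) extends to all $y\in\mathcal Y$. By causality, (17) extends to all $y\in\mathcal Y$ that vanish before some time.

Let $H_g=\sum_ka_g(k)$ and $y_0(t)=[t]_0^m$. We draw three conclusions.

i) The sequence $2y_0-a*y_0$ tends to $m(2-H_1-H_2)$, so (17) forces $H_1+H_2=2$. Taking $y\equiv m$ in (16) gives $mH_g\le C_g$. Since $C_1+C_2=2m$, it follows that $mH_g=C_g$.

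ii) Let $y$ equal $m$ everywhere except at lag $k$, where it equals $m-1$. Then (16) gives $mH_g-a_g(k)\le C_g$. Hence $a_g(k)\ge0$.

iii) Let $y$ rise from $-m$ to $m$ in $m$ steps of size $2$. At the last step, (16) gives $\sum_{k<m}a_2(k)\le1$. Hence $\sum_{k\ge m}a_2(k)\ge H_2-1=1/m$.

Finally, since $\sum_ka(k)=2$, (17) and monotone convergence give

$$Q^{\rm tot}\ge\lim_{t\to\infty}\sum_ka(k)\sum_{t'=t-k+1}^{t}y_0(t')=m\sum_kk\,a(k)\ge m\cdot m\cdot\frac1m=m.\qquad\square$$

## Appendix D: Proof of Theorem 11

Let $W_s=\theta_s^{\rm disc}Q_s$ and $\eta_s=\theta_s^{\rm char}\theta_s^{\rm disc}$. Then

$$W_s(t-1)-W_s(t)=\Phi_s(t)^+-\eta_s\Phi_s(t)^-. \tag{18}$$

*Sufficiency.* Use the construction of Appendix B with $W_s$ in place of $Q_s$. In slot $t$, first compute the outputs of all exchanges. These do not depend on $\eta(t)$. For unit $s$, let

$$U=\sum_{k,I}\omega_{kIs}u_{kIs}(t)^+,\qquad V=\sum_{k,I}\omega_{kIs}u_{kIs}(t)^-,$$

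so that $\Phi_s(t)=U-V$. Update all exchanges hosted by $s$ with $\eta(t)=1$ if $U\ge V$, and with $\eta(t)=\eta_s+(1-\eta_s)U/V$ otherwise.

In both cases $\eta(t)\in[0,1]$, so Lemma 7 applies. Also, $U-\eta(t)V$ equals the right side of (18). Hence (15) holds for $W_s$, and the rest of the proof is unchanged.

*Necessity for one unit.* Hold the demand at $D^{\min}$. The unit cannot charge at a power above $Q^{\max}/(\theta^{\rm char}T_0)$ in every one of the first $T_0$ slots. So in some slot $t_0\le T_0$, generation exceeds $D^{\min}$ by at most this amount.

By (18), the net output over any interval is at most $\theta^{\rm disc}Q^{\max}$. The ramp scenario of Lemma 3 now gives (7) up to an error that vanishes as $T_0\to\infty$. □

## Appendix E: Proof of Theorem 13

The first claim is Lemma 3. For the second, the doubled fleet has curves $2f$ and $2\sigma$. If $r\le2f$, apply Proposition 8 with $h=2f$.

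Otherwise, let $\tau^*$ be the largest integer with $r(\tau^*)>2f(\tau^*)$. Put

$$\rho=2f(\tau^*)/\tau^*,\qquad h(\tau)=\min\{2f(\tau),\rho\tau\}.$$

Then $h$ is a profile with $h\le2f$ and $h(\infty)\ge G$. By concavity of $f$, $h(\tau)=\rho\tau$ for $\tau\le\tau^*$ and $h(\tau)=2f(\tau)$ for $\tau\ge\tau^*$. Thus $r-h$ is concave on $[0,\tau^*]$ and nonpositive afterwards, so it is single-peaked.

For $j\ge1$, using $2f(\tau^*+j)\le\rho(\tau^*+j)$ and $\rho\tau^*<r(\tau^*)$, we have

$$2d(\tau^*+j)\ge2r(\tau^*)-\rho(\tau^*+j)\ge r(\tau^*)-\rho j.$$

Hence every interval $I\subseteq[1,\tau^*]$ satisfies

$$\sum_{\tau\in I}(r-h)(\tau)\le\sum_{j=1}^{|I|}\big(r(\tau^*)-\rho j\big)\le2\sum_{j=1}^{|I|}d(\tau^*+j)\le2\sigma(|I|).$$

The last step is the ramp test for the original fleet. Proposition 8, applied to the doubled fleet, completes the proof. □
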